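\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\hM}{\hat{M}}
\newcommand{\hW}{\hat{W}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\sign}{\textup{sign}}
\newcommand{\Tr}{\textup{Tr}}
\newcommand{\ortho}{\textup{Orth}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Second-Moment Methods That Solve Monotone Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
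The Robbins--Monro method finds the root of every strongly monotone Lipschitz map from noisy evaluations.
We determine which second-moment stochastic approximation methods, a class that contains Adam, ASGO, Shampoo and Muon, share this property.
Under mild regularity, a scale-invariant method has it if and only if its update is a positive multiple of a generalized gradient of one fixed homogeneous function of the first moment.
The second moment may therefore set the length of the update, but not its direction.
Methods that pass this test, such as ideal Muon, converge almost surely to the exact root under suitable averaging.
Every other method diverges on a linear equation, even with exact moments.
This includes Muon with Newton--Schulz iterations, which diverges without any noise.
The proof uses integral geometry to assemble a Lyapunov function from the behavior of the method on planar rotations.
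For additive noise and analytic updates, we show that the exact criterion is Frobenius integrability, which Adam and ASGO satisfy and Shampoo does not.
\end{abstract}

\section{Introduction}

Let $\cE=\R^{m\times n}$, with $mn\geq2$, carry the Frobenius inner product and norm.
We want to find the root $X_*$ of a map $M(X)=\E_\xi[G(X,\xi)]$ from $\cE$ to itself, using evaluations $G_t=G(X_t,\xi_t)$ with i.i.d.\ samples~$\xi_t$.
A standard hypothesis is that $M$ is strongly monotone and Lipschitz: for some $0<\mu\leq L$ and all $X,X'$,
\begin{equation}\label{eqn:monotone}
\ip{M(X)-M(X')}{X-X'}\geq\mu\|X-X'\|^2,\qquad \|M(X)-M(X')\|\leq L\|X-X'\|.
\end{equation}
The map need not be a gradient, and it usually is not in saddle-point problems, games or policy evaluation.
We call $G$ a \emph{monotone problem} if \eqref{eqn:monotone} holds, the covariance operator $\Sigma(X)$ of $G(X,\xi)$ is continuous and positive definite for $X\neq X_*$, and for some~$\sigma$,
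\begin{equation}\label{eqn:noise}
\E_\xi\|G(X,\xi)-M(X)\|^4\leq\sigma^4\bigl(1+\|X-X_*\|\bigr)^4 .
\end{equation}
On every such problem, the iteration $X_{t+1}=X_t-\alpha_tG_t$ converges almost surely to~$X_*$ when $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ \cite{RM,RS}.

Jiang and Xiao~\cite{JX} recently cast modern deep-learning optimizers as stochastic approximation methods for the equation $M(X)=0$, preconditioned by the second moment of~$G$.
Their analysis gives convergence to a neighborhood under an \emph{aiming condition}, which requires the update to point toward the target.
This is a hypothesis on the method together with the problem, and they observe that it has no simple relation to convexity.
This leaves open a basic question about the class: \emph{which of its members inherit the Robbins--Monro theorem?}
We answer it with a necessary and sufficient condition.

\subsection{Blending functions}
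\label{sec:blending}

Following~\cite{JX}, a method is specified by a \emph{blending function} $\phi$ of the first two moments.
We write $\phi$ in terms of the mean and the covariance, so that the \emph{conceptual} method is
\begin{equation}\label{eqn:conceptual}
X_{t+1}=X_t-\alpha_t\,\phi\bigl(M(X_t),\Sigma(X_t)\bigr).
\end{equation}
The \emph{practical} method replaces both arguments by estimators.
We use no weight decay, since it generally moves the limit away from the root.
Step sizes are \emph{admissible} if $\alpha_t>0$, $\alpha_t\to0$ and $\sum\alpha_t=\infty$.

For the noise $N=G-M$, put $\Sigma_\odot=\E[N\odot N]$, $\Sigma_L=\E[NN^T]$ and $\Sigma_R=\E[N^TN]$.
These are linear functions of~$\Sigma$.
Our running examples, in which we take $2\leq m\leq n$, are the following.
\begin{itemize}
\item Adam~\cite{Adam} has $\phi=M\oslash\sqrt{M\odot M+\Sigma_\odot}$, with all operations taken entrywise.
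\item ASGO~\cite{ASGO} has $\phi=(MM^T+\Sigma_L)^{-1/2}M$.
\item Shampoo~\cite{Shampoo}, in the form given in~\cite{JX}, has $\phi=(MM^T+\Sigma_L)^{-1/4}M(M^TM+\Sigma_R)^{-1/4}$.
\item Ideal Muon~\cite{Muon} has $\phi=\ortho(M)$, which replaces each nonzero singular value of $M$ by~$1$.
Newton--Schulz Muon instead applies an odd polynomial to the singular values of $M/\|M\|$.
\item The \emph{fused rule} $\phi=(MM^T)^{1/2}(MM^T+\Sigma_L)^{-1}M$ is the approximation of the optimal preconditioner from which \cite{JX} derives both Muon and ASGO.
\end{itemize}
Inverses are read as pseudo-inverses in singular cases.

\subsection{A characterization of convergent methods}

Our results fall into three parts.
\begin{itemize}
\item \textbf{Conceptual methods} (Theorem~\ref{thm:main}).
The method~\eqref{eqn:conceptual} solves every monotone problem if and only if $\phi(M,\Sigma)$ is a positive multiple of a generalized gradient at $M$ of a fixed homogeneous function~$\psi$.
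Otherwise its iterates escape to infinity on a linear problem.
\item \textbf{Practical methods} (Theorems~\ref{thm:practical} and~\ref{thm:divergence}).
In the first case, moving averages with growing memory give almost sure convergence to~$X_*$ itself, with no aiming or rank condition.
In the second case, a single linear problem defeats all smoothing factors close to~$1$.
\item \textbf{Additive noise} (Theorem~\ref{thm:additive}).
If the covariance does not depend on~$X$, more methods converge.
For analytic updates, they are those for which the form $\ip{\phi(M,\Sigma)}{dM}$ is integrable.
\end{itemize}
Table~\ref{tab:summary} lists the consequences for the examples.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Blending function & Additive noise & State-dependent noise\\
\hline
Ideal Muon, entrywise sign & converges & converges\\
Adam, ASGO & converges for small steps & can diverge\\
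Shampoo & can fail to converge & can diverge\\
Fused rule & root can be unstable & can diverge\\
Newton--Schulz Muon ($m\geq4$) & can diverge & can diverge\\
\hline
\end{tabular}
\caption{Conceptual methods on strongly monotone Lipschitz equations.}
\label{tab:summary}
\end{table}

\subsection{Outline}
Section~\ref{sec:gauge} states the main theorem and applies it to the examples, and Section~\ref{sec:conceptual} proves it.
Section~\ref{sec:practical} treats estimated moments and Section~\ref{sec:additive} treats additive noise.
Earlier work and limitations are discussed in Section~\ref{sec:conclusion}.

\section{Gauge rules}
\label{sec:gauge}

Let $\Sph$ be the unit sphere of~$\cE$ and let $\cD=\{(M,\Sigma):M\neq0,\ \Sigma\succ0\}$.

\begin{assumption}[Blending function]\label{assum:phi}
The Borel map $\phi$, defined for $M\in\cE$ and $\Sigma\succeq0$, satisfies:
\begin{enumerate}[label=(\alph*)]
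\item $\|\phi\|\leq B$ for a constant $B$, and $\phi(cM,c^2\Sigma)=\sign(c)\,\phi(M,\Sigma)$ for all $c\neq0$.
\item $\ip{\phi(M,\Sigma)}{M}$ has a positive lower bound on each compact subset of~$\cD$.
\item Either $\phi$ is continuous on~$\cD$, or it is semialgebraic and has two properties for each $\Sigma\succ0$.
First, it is continuous at $(M,\Sigma)$ for almost every $M\in\Sph$.
Second, each value $\phi(M,\Sigma)$ with $M\neq0$ is a convex combination of limits of $\phi(M_k,\Sigma)$ along continuity points $M_k\to M$.
\end{enumerate}
\end{assumption}

Part~(a) says that rescaling $G$ leaves the update unchanged and that negating $G$ reverses it.
Part~(b) makes $-\phi$ a descent direction whenever $M$ is a gradient.
The second alternative in~(c) admits $\ortho$ and the entrywise sign.
The other functions of Section~\ref{sec:blending} are continuous on~$\cD$.
All of them satisfy the assumption, provided the Newton--Schulz polynomial is positive on $(0,1]$.

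A \emph{gauge} is a Lipschitz function $\psi:\cE\to\R$ such that $\psi(cY)=|c|\psi(Y)$ and $c_\psi:=\min_\Sph\psi>0$.
It need not be convex.
Its Clarke subdifferential $\partial\psi(Y)$ is the convex hull of the limits of $\nabla\psi(Y_k)$ as $Y_k\to Y$.
Euler's identity passes to limits and convex combinations, so
\begin{equation}\label{eqn:euler}
\ip{v}{Y}=\psi(Y)\quad\text{and}\quad\|v\|\geq c_\psi\qquad\text{for all } Y\neq0,\ v\in\partial\psi(Y).
\end{equation}
A gauge is \emph{path differentiable} if every Lipschitz curve $y$ in $\cE\setminus\{0\}$ satisfies, for almost every~$s$,
\[
(\psi\circ y)'(s)=\ip{v}{y'(s)}\qquad\text{for all } v\in\partial\psi(y(s)).
\]
This is clear if $\psi$ is $C^1$ away from the origin.
It also holds for Lipschitz functions that are convex or definable in an o-minimal structure \cite[Section~5]{DDKL}.
We call $\phi$ a \emph{gauge rule} if there are a path differentiable gauge $\psi$ and a scalar function $h>0$ such that
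\begin{equation}\label{eqn:gauge-rule}
\phi(M,\Sigma)\in h(M,\Sigma)\,\partial\psi(M)\qquad\text{for all }(M,\Sigma)\in\cD .
\end{equation}
In that case \eqref{eqn:euler} gives $h=\ip{\phi}{M}/\psi(M)\leq B/c_\psi$.

\begin{theorem}[Characterization]\label{thm:main}
Under Assumption~\ref{assum:phi}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The iterates~\eqref{eqn:conceptual} converge to $X_*$ for every monotone problem, every $X_0$ and all admissible step sizes.
\item For some admissible step sizes, the iterates~\eqref{eqn:conceptual} are bounded for every $X_0$ and every monotone problem with linear~$M$.
\item $\phi$ is a gauge rule.
\end{enumerate}
If these hold and $\phi$ is continuous on $\cD$, then $\psi$ can be taken to be $C^1$ away from the origin.
\end{theorem}

The main content is that (ii) implies (iii).
Mere boundedness on linear problems forces the existence of one function $\psi$ such that $\psi(M(X))$ is a Lyapunov function for all problems, linear or not.
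Condition~\eqref{eqn:gauge-rule} can fail in two ways: the direction may depend on $\Sigma$, or it may not be the direction of a gradient.
Both occur for methods in use.

\begin{example}[Norms]
Ideal Muon and the sign method are gauge rules, with $\psi$ the nuclear norm and the entrywise $\ell_1$ norm.
So is the scalar normalization $M/(\|M\|^2+\Tr\,\Sigma)^{1/2}$.
\end{example}

\begin{example}[Second-moment preconditioners]
The direction of a continuous gauge rule does not depend on~$\Sigma$.
Take $M=[\,I\ \ 0\,]$ and noise with independent entries, those in row $i$ having variance $s\,d_i$.
As $s\to\infty$, the direction of $\phi$ tends to that of $\mathrm{diag}(d_i^{-k})M$.
Here $k=1/2$ for Adam and ASGO, $k=1/4$ for Shampoo, and $k=1$ for the fused rule.
None of the four is a gauge rule.
\end{example}

\begin{example}[Newton--Schulz iterations]\label{ex:ns}
Let $m\geq4$, and let $\phi$ apply an odd polynomial $p$, positive on $(0,1]$, to the singular values of $M/\|M\|$.
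We claim that $\phi$ is not a gauge rule if $p$ contains two monomials of degree at least~$3$.

Suppose it is, and restrict to diagonal matrices whose diagonal $s$ lies on the unit sphere of~$\R^m$.
By~\eqref{eqn:euler},
\[
d\log\psi=T^{-1}\textstyle\sum_ip(s_i)\,ds_i,\qquad\text{where } T=\sum_is_ip(s_i).
\]
This form is closed, so $dT\wedge\sum_ip(s_i)\,ds_i$ vanishes on the sphere.
Hence the vectors $(s_i)$, $(p(s_i))$ and $(s_ip'(s_i))$ are linearly dependent.
Since $(s_1,s_2,s_3)$ ranges over a ball, the corresponding $3\times3$ determinant is the zero polynomial.
Therefore $as+bp(s)+csp'(s)\equiv0$ for some $(a,b,c)\neq0$.
Each monomial of $p$ of degree $j\geq3$ gives $b+cj=0$.
Two of them force $b=c=0$ and then $a=0$, a contradiction.

Muon~\cite{Muon} uses the fivefold composition of $3.4445s-4.7750s^3+2.0315s^5$.
This composition is positive for $s>0$, has a negative cubic coefficient and has degree $5^5$, so the claim applies.
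It applies equally to any number $k\geq2$ of classical steps $s\mapsto(3s-s^3)/2$, although their limit as $k\to\infty$ is a gauge rule.
\end{example}

\section{Analysis of conceptual methods}
\label{sec:conceptual}

The proof of Theorem~\ref{thm:main} has three steps.
We show that gauge rules converge, that a nonzero circulation around a great circle causes divergence, and that zero circulation around all great circles produces a gauge.
From now on $Y_t=M(X_t)$ denotes the residual.

\subsection{Convergence of gauge rules}

The first lemma allows for estimation errors, which we will need in Section~\ref{sec:practical}.

\begin{lemma}\label{lem:converge}
Let $\psi$ be a path differentiable gauge and let $M$ satisfy~\eqref{eqn:monotone}.
Suppose that
\begin{equation}\label{eqn:gauge-iteration}
X_{t+1}=X_t-a_tv_t,\qquad v_t\in\partial\psi(\hM_t),\qquad a_t\geq0,\qquad\textstyle\sum_ta_t=\infty .
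\end{equation}
If $a_t\to0$ and $\|\hM_t-Y_t\|/(1+\|Y_t\|)\to0$, then $X_t\to X_*$.
\end{lemma}

\begin{proof}
We claim that some $\delta>0$, depending only on $\psi$, $\mu$ and $L$, has the following property.
For any sequence satisfying~\eqref{eqn:gauge-iteration} with $r=\psi(Y_0)>0$, let $\tau$ be the first index with $\psi(Y_\tau)\notin(r/2,2r)$.
If $a_t\leq\delta r$ and $\|\hM_t-Y_t\|\leq\delta r$ for all $t<\tau$, then $\tau<\infty$ and $\psi(Y_\tau)\leq r/2$.

Condition~\eqref{eqn:monotone} is preserved when $M$ is replaced by $M(X_*+r\,\cdot)/r$, so we may take $X_*=0$ and $r=1$.
Suppose the claim fails for each $\delta=1/k$, with a map~$M^k$.
Interpolate the $k$th sequence linearly, giving step $t$ the duration $a_t$, and stop the curve at time
\[
T_k=\min\Bigl\{T,\ \sum_{t<\tau}a_t\Bigr\},\qquad T=\frac1{\mu c_\psi^2}.
\]
The curves and the maps are uniformly Lipschitz, and the initial points are bounded.
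Along a subsequence, $T_k\to T_\infty$, the curves converge uniformly to a curve $x$, and $M^k$ converges locally uniformly to a map $M^\infty$ satisfying~\eqref{eqn:monotone}.
The curve $y=M^\infty(x)$ has $\psi(y(0))=1$ and $\psi(y)\in[1/2,2]$.
Because the claim fails, either $T_\infty=T$ or $\psi(y(T_\infty))=2$.

The map $\partial\psi$ is bounded, has convex values and has a closed graph.
Uniform limits of approximate solutions of such a differential inclusion are solutions \cite[Section~1.4]{AC}.
Thus $-x'\in\partial\psi(y)$ almost everywhere on $[0,T_\infty]$.
Path differentiability, \eqref{eqn:monotone} and~\eqref{eqn:euler} give
\[
(\psi\circ y)'=-\ip{x'}{y'}\leq-\mu\|x'\|^2\leq-1/T .
\]
So $\psi(y(T_\infty))\leq1-T_\infty/T$, which excludes both alternatives and proves the claim.

Now fix $\eta>0$.
The claim applies from every sufficiently late time at which $r=\psi(Y_t)\geq\eta$.
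From such a time, $\psi$ stays below $2r$ until it falls to $r/2$ or less.
By repetition it falls below~$\eta$.
Since $a_t\to0$, each late excursion above $\eta$ starts below $2\eta$, and hence stays below $4\eta$.
As $\eta$ is arbitrary, $Y_t\to0$ and $X_t\to X_*$.
\end{proof}

\subsection{Divergent spirals}
\label{sec:spiral}

An orthonormal pair $e_1,e_2\in\cE$ defines an oriented plane and a great circle $e(\theta)=e_1\cos\theta+e_2\sin\theta$.
Let $P$ be the orthogonal projection onto the plane, let $Q=I-P$, and use polar coordinates $PY=\rho\,e(\theta)$.
Define the skew-symmetric operator $J$ by
\[
Je_1=-e_2,\qquad Je_2=e_1,\qquad JQ=0,
\]
so that $Je=-e'$ and $Je'=e$.
The \emph{circulation} of a vector field $\eta$ around the circle is $\int_0^{2\pi}\ip{\eta(e)}{e'}\,d\theta$.
Reversing the orientation changes the sign of both $J$ and the circulation.

A \emph{noise profile} is a Lipschitz map $\Gamma$ from $\Sph$ to the positive definite operators on~$\cE$.
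We extend it by $\Gamma(Y)=\|Y\|^2\Gamma(Y/\|Y\|)$ and $\Gamma(0)=0$, which makes $\Gamma^{1/2}$ Lipschitz on~$\cE$.
Let $\mathcal U(\theta)$ be the set of all limits of $\phi(M_k,\Sigma_k)$ with $(M_k,\Sigma_k)\to\bigl(e(\theta),\Gamma(e(\theta))\bigr)$, and put
\[
b(\theta)=\max_{U\in\mathcal U(\theta)}\frac{\ip{U}{e'(\theta)}}{\ip{U}{e(\theta)}} .
\]
The graph of $\mathcal U$ is compact, and the denominator is bounded below by Assumption~\ref{assum:phi}(b).
Hence $b$ is bounded and upper semicontinuous.
We say that $\phi$ \emph{has a spiral} if $\int_0^{2\pi}b\,d\theta<0$ for some profile and some oriented great circle.
The next lemma turns a spiral into an instability function in the sense of Chetaev.

\begin{lemma}\label{lem:spiral}
Suppose $\phi$ has a spiral.
There are constants $c,C,\delta,\mu>0$ and a Lipschitz function $V$, bounded above and below by positive multiples of $\|PY\|$, with the following property.
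Let $A=J+\mu I$ and $Y^+=Y-\alpha AU$, where
\[
Y\neq0,\qquad\|QY\|\leq\delta V(Y),\qquad0\leq\alpha\leq\delta V(Y),\qquad\|U\|\leq B+1 .
\]
Then $\|QY^+\|\leq\|QY\|+c\delta\alpha$ and $V(Y^+)\geq V(Y)-C\alpha$.
If moreover $\|U-\phi(\hM,\hS)\|\leq\delta$ for a pair satisfying
\begin{equation}\label{eqn:accurate}
\|\hM-Y\|\leq\delta\|Y\|,\qquad\|\hS-\Gamma(Y)\|\leq\delta\|Y\|^2,
\end{equation}
then $V(Y^+)\geq V(Y)+2c\alpha$.
\end{lemma}

\begin{proof}
The function $b$ is a decreasing limit of continuous periodic functions, one of which must have a negative integral.
Adding a positive constant to it gives a continuous periodic $g>b$ with $\int_0^{2\pi}g=0$.
Define
\[
V(Y)=\rho\,\exp\int_0^\theta g .
\]
This function is Lipschitz, with some constant $\ell$, and is $C^1$ where $PY\neq0$, with $\nabla V=(V/\rho)(e+ge')$.
For $U\in\mathcal U(\theta)$,
\begin{equation}\label{eqn:chetaev}
\ip{\nabla V(e)}{-JU}=V(e)\bigl(g\ip{U}{e}-\ip{U}{e'}\bigr)\geq V(e)\ip{U}{e}(g-b)>0 .
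\end{equation}

It follows that there are $c,\delta>0$ such that $\ip{\nabla V(Z)}{-JU}\geq3c$ whenever $Y$ and $U$ satisfy all hypotheses of the lemma and $\|Z-Y\|\leq2(B+1)\delta V(Y)$.
Otherwise take counterexamples with $c=\delta=1/k$, and use scale invariance to make $\|Y\|=1$.
Along a subsequence, $Y$ and $Z$ converge to some $e(\theta)$ and $U$ converges to a point of $\mathcal U(\theta)$, contradicting~\eqref{eqn:chetaev}.

Choose $\mu\in(0,1]$ with $\mu(B+1)\leq\min\{c\delta,c/\ell\}$, and let $C=2(B+1)\ell$.
The first two bounds follow from $QA=\mu Q$ and $\|AU\|\leq2(B+1)$.
For the last one, $\ip{\nabla V(Z)}{-AU}\geq2c$ at every point $Z$ of the segment from $Y$ to~$Y^+$.
\end{proof}

The operator $A$ is $\mu$-strongly monotone.
If $\xi$ has independent uniform $\pm1$ entries, then
\begin{equation}\label{eqn:bad-problem}
G(X,\xi)=AX+\Gamma(AX)^{1/2}\xi
\end{equation}
is a monotone problem with root $X_*=0$ and covariance $\Gamma(AX)$.
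It will serve as our counterexample.

\subsection{From great circles to a gauge}

The absence of spirals constrains the update only along great circles, which form a very small family of loops.
For odd fields this family suffices, by a theorem of Michel~\cite{Michel} on real projective space.
We need it for measurable fields, and give a proof in Appendix~\ref{sec:michel}.

\begin{lemma}[After \cite{Michel}]\label{lem:michel}
Let $\eta:\Sph\to\cE$ be bounded, measurable and odd, with zero circulation around almost every great circle.
Then the tangential part of $\eta$ agrees almost everywhere with the spherical gradient of an even Lipschitz function $g$ on~$\Sph$.
If $\eta$ is smooth, so is~$g$.
\end{lemma}

\begin{lemma}\label{lem:rigidity}
If $\phi$ satisfies Assumption~\ref{assum:phi} and has no spiral, then it is a gauge rule.
If $\phi$ is also continuous on~$\cD$, the gauge is $C^1$ away from the origin.
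\end{lemma}

\begin{proof}
For $\Sigma\succ0$ and $Y\in\Sph$, put $\eta_\Sigma(Y)=\phi(Y,\Sigma)/\ip{\phi(Y,\Sigma)}{Y}$.
This field is bounded and odd, and its radial part is~$Y$.
Fix $\Sigma_1,\Sigma_2\succ0$.
By Assumption~\ref{assum:phi}(c) and Fubini's theorem, on almost every great circle $\phi$ is continuous at both $(e(\theta),\Sigma_1)$ and $(e(\theta),\Sigma_2)$ for almost all~$\theta$.
Fix such a circle.

For the profile equal to $\Sigma_i$ on all of $\Sph$, we have $b=\ip{\eta_{\Sigma_i}}{e'}$ almost everywhere.
Neither orientation gives a spiral, so $\eta_{\Sigma_i}$ has zero circulation.

Next let $\mathcal I$ be an arc of the circle.
Consider the profile $(1-\chi)\Sigma_1+\chi\Sigma_2$, where $\chi:\Sph\to[0,1]$ is Lipschitz, equals $1$ on $\mathcal I$, and vanishes at distance more than $s$ from~$\mathcal I$.
The corresponding $b$ is bounded uniformly in $s$, because the profile takes values in a fixed compact segment.
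Therefore
\[
\int_0^{2\pi}b\,d\theta\ \longrightarrow\ \int_{\mathcal I}\ip{\eta_{\Sigma_2}-\eta_{\Sigma_1}}{e'}\,d\theta\qquad\text{as }s\to0 .
\]
Using both orientations again, the limit is zero.
Since $\mathcal I$ is arbitrary, the integrand vanishes almost everywhere on almost every great circle.
So the tangential parts of $\eta_{\Sigma_1}$ and $\eta_{\Sigma_2}$ agree almost everywhere on~$\Sph$, and hence so do the fields.

Apply Lemma~\ref{lem:michel} to this common field and define the gauge $\psi(Y)=\|Y\|\exp g(Y/\|Y\|)$.
Almost everywhere on $\Sph$, the gradient of $\log\psi$ equals~$\eta_\Sigma$.
By scale invariance, for every $\Sigma\succ0$,
\begin{equation}\label{eqn:log-gradient}
\nabla\log\psi(M)=\frac{\phi(M,\Sigma)}{\ip{\phi(M,\Sigma)}{M}}\qquad\text{for almost every }M\in\cE .
\end{equation}
If $\phi$ is continuous on $\cD$, then $\psi$ is $C^1$ away from the origin, \eqref{eqn:log-gradient} holds everywhere, and we are done.

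Suppose instead that $\phi$ is semialgebraic.
At continuity points of $\phi(\cdot,\Sigma)$, taking limits in~\eqref{eqn:log-gradient} gives~\eqref{eqn:gauge-rule}.
At the other points, \eqref{eqn:gauge-rule} follows from Assumption~\ref{assum:phi}(b),(c), since $\partial\psi$ has convex values and a closed graph.
It remains to check path differentiability.
Fix~$\Sigma$.
The right side of~\eqref{eqn:log-gradient} is $C^1$ on a dense open semialgebraic set, which has finitely many components.
By Speissegger's theorem~\cite{Speissegger}, there is an o-minimal structure, the Pfaffian closure of the real field, that defines the exponential and every function with a $C^1$ semialgebraic gradient on a connected open semialgebraic set.
Thus $\psi$ is definable on each component, and on all of $\cE$ by continuity.
Hence it is path differentiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
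Clearly (i) implies (ii).

Suppose $\phi$ has a spiral, and run~\eqref{eqn:conceptual} on the problem~\eqref{eqn:bad-problem} with any admissible step sizes.
Then $Y_{t+1}=Y_t-\alpha_tA\phi(Y_t,\Gamma(Y_t))$.
Choose $X_0$ so that $\|QY_0\|$ and $\sup_t\alpha_t$ are at most $\delta V(Y_0)$.
By Lemma~\ref{lem:spiral} and induction,
\[
\|QY_t\|\leq\delta V(Y_t),\qquad V(Y_t)\geq V(Y_0)+2c\sum_{j<t}\alpha_j .
\]
The iterates are unbounded.
So (ii) excludes spirals, and Lemma~\ref{lem:rigidity} gives (iii) and the last assertion of the theorem.

Finally, assume (iii).
Since $\phi(0,\Sigma)=0$, the iteration has the form~\eqref{eqn:gauge-iteration} with $\hM_t=Y_t$ and $a_t=\alpha_th(Y_t,\Sigma(X_t))\to0$, where $a_t=0$ if $Y_t=0$.
If $\sum a_t=\infty$, Lemma~\ref{lem:converge} applies.
If $\sum a_t<\infty$, then $X_t$ converges.
Its limit is $X_*$, since otherwise Assumption~\ref{assum:phi}(b) would bound $h$ below along the tail of the sequence, forcing $\sum a_t=\infty$.
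\end{proof}

\section{Analysis of practical methods}
\label{sec:practical}

We now estimate the moments by moving averages with a common smoothing factor $\beta_t\in[0,1)$, where $\beta_0=0$:
\begin{equation}\label{eqn:practical}
\begin{aligned}
\hM_t&=\beta_t\hM_{t-1}+(1-\beta_t)G_t, &\qquad
\hW_t&=\beta_t\hW_{t-1}+(1-\beta_t)G_t\otimes G_t,\\
\hS_t&=\hW_t-\hM_t\otimes\hM_t+\epsilon I, &
X_{t+1}&=X_t-\alpha_t\phi(\hM_t,\hS_t).
\end{aligned}
\end{equation}
Here $G\otimes G$ is the operator $Z\mapsto\ip{G}{Z}G$, and $\hS_t\succeq\epsilon I$.
Each method stores only the part of $\hW_t$ that it uses.
A fixed factor $\beta$ with Adam's bias correction corresponds to
\begin{equation}\label{eqn:fixed-beta}
1-\beta_t=(1-\beta)/(1-\beta^{t+1}).
\end{equation}
All schedules are deterministic, and $\E_t$ denotes expectation given the samples before~$\xi_t$.

\subsection{Exact convergence of gauge rules}

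\begin{theorem}[Convergence of practical methods]\label{thm:practical}
Let $\phi$ be a gauge rule satisfying Assumption~\ref{assum:phi}, and let $\epsilon>0$.
Suppose the step sizes are admissible and $\gamma_t=1-\beta_t$ satisfies
\[
\sum_t\gamma_t^2<\infty,\qquad\frac{\alpha_{t-1}}{\gamma_t}\to0,\qquad\sum_t\frac{\alpha_{t-1}^2}{\gamma_t}<\infty .
\]
Then on every monotone problem, the iterates~\eqref{eqn:practical} converge to $X_*$ almost surely.
\end{theorem}

For instance, one may take $\alpha_t=(t+1)^{-a}$ and $\gamma_t=(t+1)^{-b}$ with $1/2<b<2a-1\leq1$.
For ideal Muon, the deviation bound of~\cite{JX} requires $M(X_t)$ to have full rank and depends on its smallest singular value, which vanishes at the root.
No such quantity enters here.

\begin{proof}
We use the following case of the Robbins--Siegmund lemma~\cite{RS}.
If nonnegative adapted variables satisfy $\E_t[z_t]\leq(1-\gamma_t/2)z_{t-1}+b_t$ for large $t$, with $\sum\gamma_t=\infty$ and $\sum b_t<\infty$, then $z_t\to0$ almost surely.
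Our hypotheses imply $\sum\gamma_t=\infty$.

Let $r_t=1+\|X_t-X_*\|$ and $d_t=\|\hM_t-Y_t\|/r_t$.
We have
\[
\hM_t-Y_t=(1-\gamma_t)\bigl(\hM_{t-1}-Y_{t-1}+Y_{t-1}-Y_t\bigr)+\gamma_t(G_t-Y_t).
\]
The update is bounded by $B$, so $r_{t-1}/r_t\leq1+B\alpha_{t-1}$ and $\|Y_t-Y_{t-1}\|\leq LB\alpha_{t-1}$.
For large $t$, we also have $(1-\gamma_t)(1+B\alpha_{t-1})\leq1-\gamma_t/2$.
By~\eqref{eqn:noise} and convexity of the square,
\[
\E_t[d_t^2]\leq\Bigl(\bigl(1-\tfrac{\gamma_t}2\bigr)d_{t-1}+LB\alpha_{t-1}\Bigr)^2+\sigma^2\gamma_t^2
\leq\bigl(1-\tfrac{\gamma_t}2\bigr)d_{t-1}^2+\frac{2L^2B^2\alpha_{t-1}^2}{\gamma_t}+\sigma^2\gamma_t^2 .
\]
Hence $d_t\to0$ almost surely.
Put $a_t=\alpha_th(\hM_t,\hS_t)$, with $a_t=0$ if $\hM_t=0$.
Since $r_t$ is comparable to $1+\|Y_t\|$, Lemma~\ref{lem:converge} gives $X_t\to X_*$ on the event $\sum a_t=\infty$.

For the complementary event, note that $N_t=\|G_t\|^2/r_t^2$ has bounded conditional mean and variance by~\eqref{eqn:noise}.
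The moving average $w_t$ of $N_t-\E_tN_t$ satisfies $\E_t[w_t^2]\leq(1-\gamma_t)w_{t-1}^2+O(\gamma_t^2)$, so it tends to zero.
Thus the moving average of $N_t$ is almost surely bounded.
If $\sum a_t<\infty$, then $X_t$ converges to some $\bar X$, so $\hM_t\to M(\bar X)$ and $\hS_t\succeq\epsilon I$ is bounded.
Assumption~\ref{assum:phi}(b) would force $\sum a_t=\infty$ unless $\bar X=X_*$.
\end{proof}

\subsection{Divergence of all other rules}

\begin{theorem}[Divergence of practical methods]\label{thm:divergence}
Suppose $\phi$ satisfies Assumption~\ref{assum:phi} and is not a gauge rule.
There are a monotone problem with linear $M$, a nonempty open cone $\cC$, and constants $c'>0$ and $\bar\beta<1$ with the following property.
For every $\beta\in[\bar\beta,1)$, every $\epsilon\geq0$ and all nonincreasing positive step sizes, the iterates \eqref{eqn:practical}--\eqref{eqn:fixed-beta} satisfy
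\[
\Pr\Bigl(\|X_t-X_*\|\geq c'\sum_{j<t}\alpha_j\ \text{ for all }t\Bigr)\longrightarrow1
\qquad\text{as } \|X_0\|\to\infty\text{ with }X_0\in\cC .
\]
\end{theorem}

The problem is chosen before the hyperparameters, and its noise is symmetric.
Improving the estimators cannot remove this failure, because it comes from the conceptual update.

\begin{proof}
By Lemma~\ref{lem:rigidity}, $\phi$ has a spiral.
Take the problem~\eqref{eqn:bad-problem} and the constants of Lemma~\ref{lem:spiral}, and set
\[
\cC=\{X:\|QAX\|<\tfrac\delta2V(AX)\},\qquad\nu=\frac{c}{C+2c},\qquad\tau_t=\sum_{j<t}\alpha_j .
\]
At time $t$, sample $j\leq t$ has weight $w_{tj}=(1-\beta)\beta^{t-j}/(1-\beta^{t+1})$.
Define
\[
Z_t=\Bigl\|\sum_jw_{tj}\xi_j\Bigr\|+\Bigl\|\sum_jw_{tj}\,\xi_j\otimes\xi_j-I\Bigr\|,
\]
which does not depend on~$X_0$.
The updates and the $\xi_j$ are bounded and $\Gamma^{1/2}$ is Lipschitz, so
\[
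G_j=Y_t+\Gamma(Y_t)^{1/2}\xi_j+O\bigl(\alpha_0(t-j)\bigr).
\]
Take the weighted mean and covariance of this expression.
Since $\sum_jw_{tj}(t-j)^2$ is bounded in~$t$, for $\|Y_t\|\geq1$ we get
\[
\frac{\|\hM_t-Y_t\|}{\|Y_t\|}+\frac{\|\hS_t-\Gamma(Y_t)\|}{\|Y_t\|^2}\leq C_1Z_t+\frac{C_2}{\|Y_t\|}.
\]
Here $C_1$ depends only on the problem, while $C_2$ also depends on $\beta$, $\alpha_0$ and~$\epsilon$.
Let $\chi_t$ be the indicator of $C_1Z_t>\delta/2$.
Then \eqref{eqn:accurate} holds whenever $\chi_t=0$ and $\|Y_t\|$ is large enough.

Extend $(\xi_j)$ to negative indices.
Up to an error $O(\beta^t)$, the variable $Z_t$ equals its stationary version with weights $(1-\beta)\beta^{t-j}$.
That version is ergodic and has mean $O(\sqrt{1-\beta})$.
By Markov's inequality and the ergodic theorem, there is $\bar\beta<1$ such that $\limsup_t t^{-1}\sum_{j<t}\chi_j<\nu$ almost surely for each $\beta\geq\bar\beta$.
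Hence $K=\sup_{t\geq0}\sum_{j<t}(\chi_j-\nu)$ is almost surely finite.
Summation by parts gives
\[
\sum_{j<t}\alpha_j\chi_j\leq\nu\tau_t+\alpha_0K .
\]

Let $X_0\in\cC$ be large.
On the event $(C+2c)\alpha_0K\leq V(Y_0)/2$, we show by induction that
\[
V(Y_t)\geq\tfrac12V(Y_0)+c\tau_t,\qquad\|QY_t\|\leq\delta\bigl(\tfrac12V(Y_0)+c\tau_t\bigr).
\]
If these bounds hold before time $t$, Lemma~\ref{lem:spiral} applies to all earlier steps.
It gives the second bound directly, and the first because
\[
V(Y_t)\geq V(Y_0)+2c\tau_t-(C+2c)\sum_{j<t}\alpha_j\chi_j\geq V(Y_0)+c\tau_t-(C+2c)\alpha_0K .
\]
The probability of the event tends to $1$ as $X_0\to\infty$ in~$\cC$.
Since $V(AX)$ is at most a constant times $\|X\|$, the theorem follows.
\end{proof}

\begin{remark}[No noise is needed]
If $\phi$ does not depend on $\Sigma$, the second condition in~\eqref{eqn:accurate} is irrelevant, and we may take $G(X,\xi)=AX$.
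Then $\hM_t-Y_t$ is bounded for every $\beta\in[0,1)$, so the proof applies with $\chi_t=0$.
By Example~\ref{ex:ns}, for $m\geq4$ there is one noiseless, strongly monotone linear equation on which Newton--Schulz Muon diverges, from an open set of initial points, for each momentum parameter and each nonincreasing, nonsummable step size sequence.
\end{remark}

\section{The criterion for additive noise}
\label{sec:additive}

The counterexamples for Adam and ASGO use a covariance that varies with~$X$.
Suppose now that $\Sigma\succ0$ is constant, and write $u=\phi(\cdot,\Sigma)$.
The conceptual method becomes
\begin{equation}\label{eqn:additive}
X_{t+1}=X_t-\alpha_tu\bigl(M(X_t)\bigr).
\end{equation}
The map $u$ need not be homogeneous, so Theorem~\ref{thm:main} does not decide its convergence.

\begin{assumption}[Analytic update]\label{assum:analytic}
We have $mn\geq3$.
The map $u:\cE\to\cE$ is odd and real analytic, $\|u\|\leq B$, and $\ip{u(Y)}{Y}\geq c\|Y\|\min\{\|Y\|,1\}$ for some $c>0$.
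\end{assumption}

Adam, ASGO and Shampoo satisfy this assumption.
It implies $\|u(Y)\|=O(\|Y\|)$ on $\cE$ and, for some $c_1\in(0,1]$,
\begin{equation}\label{eqn:angle}
\ip{u(Y)}{Y}\geq c_1\|u(Y)\|\,\|Y\| .
\end{equation}
Let $\omega=\ip{u(Y)}{dY}$.
The Frobenius condition $\omega\wedge d\omega=0$ states that the cyclic sum of $u_i(\partial_ju_k-\partial_ku_j)$ vanishes for every triple of coordinates.

\begin{theorem}[Additive noise]\label{thm:additive}
Suppose Assumption~\ref{assum:analytic} holds.
\begin{enumerate}[label=(\roman*)]
\item If $\omega\wedge d\omega\equiv0$, then for every $M$ satisfying~\eqref{eqn:monotone} and every $X_0$, there is $\bar\alpha>0$ such that \eqref{eqn:additive} converges to $X_*$ for all admissible step sizes bounded by~$\bar\alpha$.
\item Otherwise there are a strongly monotone linear $M$, a number $\bar\alpha>0$, and a closed set with nonempty interior that excludes $X_*$ and is invariant under~\eqref{eqn:additive} for all step sizes in $(0,\bar\alpha]$.
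\end{enumerate}
\end{theorem}

For part~(ii) we normalize~$u$.
The symmetric part $H$ of $Du(0)$ is positive definite.
Replacing $u(Y)$ by $H^{-1/2}u(H^{-1/2}Y)$ and a linear map $A$ by $H^{1/2}AH^{1/2}$ is a linear change of variables in~\eqref{eqn:additive}.
It preserves Assumption~\ref{assum:analytic}, strong monotonicity and the Frobenius condition.
So we may assume that $Du(0)=I+\Omega$ with $\Omega$ skew-symmetric.

The counterexample combines a rotation in a plane with strong damping across it.
The damping drives the residual toward the surface $Qu=0$.
The following lemma finds a plane for which the motion on this surface spirals outward.
We use the notation of Section~\ref{sec:spiral}.

\begin{lemma}\label{lem:focus}
Suppose $Du(0)=I+\Omega$ and $\omega\wedge d\omega\not\equiv0$.
There is an oriented plane with the following properties.
For small $p$ in the plane, $Qu(p+q)=0$ has a solution $q=q(p)=O(\|p\|^3)$ orthogonal to it.
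For every small $r>0$, there is a $2\pi$-periodic $C^1$ function $\zeta$ with values in $(r/2,3r/2)$ such that
\[
f(p)=-Ju\bigl(p+q(p)\bigr)\qquad\text{and}\qquad\Lambda(p)=\rho-\zeta(\theta)
\]
satisfy $\ip{\nabla\Lambda}{f}>0$ on the curve $\Lambda=0$.
\end{lemma}

\begin{proof}
For any plane invariant under $\Omega$, the implicit function theorem gives an analytic solution $q(p)$.
It is odd and has zero derivative at the origin, so $q(p)=O(\|p\|^3)$.
If $\Omega\neq0$, choose an invariant plane and an orientation for which $\Omega P=bJ$ with $b>0$.
Then $f(p)=-Jp+bp+O(\|p\|^3)$, and $\zeta\equiv r$ works.

Now let $\Omega=0$.
For $k=3,5,7,\ldots$ we construct representations near the origin of the form
\begin{equation}\label{eqn:normal-form}
u=h\nabla\psi+\eta_k+O(\|Y\|^{k+2}),
\end{equation}
in which the remainder estimate may be differentiated.
Here $\eta_k$ is odd and homogeneous of degree~$k$.
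The functions $h-1$ and $\psi-\frac12\|Y\|^2$ are finite sums of even homogeneous functions, of even degrees at least $2$ and $4$ respectively.
All terms are smooth away from the origin.

The Taylor expansion of $u$ gives the case $k=3$.
Suppose $\eta_k$ has zero circulation around every great circle.
Take $g$ from Lemma~\ref{lem:michel} and let $\psi_{k+1}(Y)=\|Y\|^{k+1}g(Y/\|Y\|)$.
Then $\eta_k-\nabla\psi_{k+1}$ is radial, say equal to $h_{k-1}(Y)\,Y$.
Adding $\psi_{k+1}$ to $\psi$ and $h_{k-1}$ to $h$ absorbs $\eta_k$ and creates only terms of degree at least $k+2$.
This gives~\eqref{eqn:normal-form} for $k+2$.

The representation~\eqref{eqn:normal-form} implies $\omega\wedge d\omega=O(\|Y\|^k)$.
If the construction never stopped, analyticity would give $\omega\wedge d\omega\equiv0$.
So some $\eta_k$ has circulation $-\kappa<0$ around some oriented great circle, and we choose its plane.

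Since $f(p)=\rho\,e'+O(\rho^3)$, the orbits of $f$ near the origin solve an equation $d\rho/d\theta=F(\rho,\theta)$ with $F=O(\rho^3)$.
Follow the orbit with $\rho(0)=r$ for one turn, and lift it to $Y(\theta)=p+q(p)$.
Then $Y=re+O(r^3)$ and $Y'=re'+O(r^3)$.
Moreover $\ip{u(Y)}{Y'}=0$, because $Qu(Y)=0$ and $PY'$ is parallel to $Ju(Y)$.
By~\eqref{eqn:normal-form},
\[
\psi(Y(2\pi))-\psi(Y(0))=-\int_0^{2\pi}\frac{\ip{\eta_k(Y)+O(r^{k+2})}{Y'}}{h(Y)}\,d\theta=\kappa r^{k+1}+O(r^{k+3})>0 .
\]
Near the origin $\psi$ increases with $\rho$ along the lifted ray $\theta=0$, so $\rho(2\pi)>r$.

Finally consider $d\rho/d\theta=F-s$ with $\rho(0)=r$ and $s\in[0,r^2]$.
For small $r$, these solutions stay in $(r/2,3r/2)$ during one turn, and $\rho(2\pi)<r$ when $s=r^2$.
Some $s>0$ therefore gives a periodic solution~$\zeta$.
On its graph $\ip{\nabla\Lambda}{f}=s\dot\theta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
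(i) A path $z$ on $\Sph$ lifts to a path $Y=Rz$ with $\omega(Y')=0$ by solving
\[
(\log R)'=-\ip{u(Y)}{z'}/\ip{u(Y)}{z}.
\]
By~\eqref{eqn:angle}, the right side is at most $\|z'\|/c_1$ in absolute value, so the lift exists along the whole path.
By the Frobenius theorem, its endpoint is unchanged by homotopies of $z$ with fixed ends.
The sphere is simply connected.
We may thus define $\psi(Y)$ as the norm of the endpoint of the lift, starting at $Y$, of any path from $Y/\|Y\|$ to a fixed point of~$\Sph$.
This function is smooth away from the origin, constant along lifts, and has positive radial derivative.
Hence $\nabla\psi=\lambda u$ for a continuous function $\lambda>0$.
Also $\exp(-\pi/c_1)\leq\psi(Y)/\|Y\|\leq\exp(\pi/c_1)$.

Strong monotonicity gives $\ip{u(Y_t)}{Y_{t+1}-Y_t}\leq-\mu\alpha_t\|u(Y_t)\|^2$.
On any compact shell $\{\eta\leq\psi\leq R\}$, Taylor's theorem then shows that $\psi$ decreases by at least a fixed multiple of $\alpha_t$ once $\alpha_t$ is small.
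Take $R>\psi(Y_0)$ and $\eta=R/2$ to see that $\{\psi\leq R\}$ is invariant for small $\bar\alpha$.
Since the step sizes are admissible, the same estimate gives $\limsup_t\psi(Y_t)\leq\eta$ for every $\eta>0$.

(ii) Take the plane of Lemma~\ref{lem:focus} and let $M(X)=AX$ with
\[
A=J+\mu P+KQ,\qquad 0<\mu\leq1\leq K .
\]
This operator is strongly monotone, and the residual moves by $Y^+=Y-\alpha Au(Y)$.

We first show that the cone $\cC=\{\|PY\|\geq a\|QY\|\}$, with $a=c_1/4$, is invariant when $Ka^2\geq2$ and $\alpha$ is small.
If $\|PY\|>2a\|QY\|$, then $Y^+\in\cC$ because the step is $O(\alpha K\|Y\|)$.
If $\|PY\|\leq2a\|QY\|$, then \eqref{eqn:angle} gives $\ip{Qu}{QY}\geq2a\|u\|\|QY\|$, and $\|u\|=O(\|QY\|)$.
Expanding the square shows that $\|QY^+\|\leq\|QY\|-\alpha Ka\|u\|$ for small $\alpha$, uniformly in~$Y$.
Since $\|PY^+\|\geq\|PY\|-2\alpha\|u\|$, the quantity $\|PY\|-a\|QY\|$ does not decrease.

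Next we build a barrier inside the cone.
Fix a ball around the origin on which $\ip{Du(Y)Z}{Z}\geq\|Z\|^2/2$ for all~$Z$.
Choose $r<1/4$ so small that the ball contains every $Y\in\cC$ with $\rho\leq2r$ and every $p+q(p)$ with $\|p\|\leq2r$.
For such $Y$, write $p=PY$ and $v=Qu(Y)$.
Monotonicity of $u$ on the ball gives
\begin{equation}\label{eqn:distance}
\|QY-q(p)\|\leq2\|v\| .
\end{equation}
Choose $c_0,\delta>0$ such that $\delta B^2\leq r/2$ and $\ip{\nabla\Lambda}{f}\geq3c_0$ wherever $0\leq\Lambda\leq\delta B^2$.
For $PY\neq0$, define
\[
\Theta(Y)=\Lambda(PY)-\delta\|Qu(Y)\|^2 .
\]
If $Y\in\cC$ and $\Theta(Y)=0$, then $0\leq\Lambda\leq\delta B^2$ and $\rho\leq2r$.
At such a point, differentiate in the direction $-Au=-(J+\mu P)u-Kv$.
Using~\eqref{eqn:distance}, we obtain, with $C$ independent of $\mu$ and $K$,
\[
\ip{\nabla\Theta}{-Au}\geq3c_0-C\mu-C\|v\|+2\delta K\ip{Du(Y)v}{v}\geq3c_0-C\mu-\frac{C^2}{4\delta K}.
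\]
Fix $\mu$ small and $K\geq2/a^2$ large, so that this is at least~$c_0$.

The set $\mathcal T=\{Y\in\cC\setminus\{0\}:\Theta(Y)\geq0\}$ lies in $\{\rho\geq r/2\}$, is closed, and has nonempty interior.
Its part with $\rho\leq1$ is compact, and the last display shows that small steps from there keep $\Theta\geq0$.
If $\rho\geq1$, then $\Theta(Y^+)\geq1-2\alpha B-2r>0$ for small~$\alpha$.
So $\mathcal T$ is invariant, and $A^{-1}\mathcal T$ is the required set.
\end{proof}

\begin{example}[Adam and ASGO]
For fixed $\Sigma$, these updates are the gradients of
\[
\textstyle\sum_{i,j}\bigl(M_{ij}^2+(\Sigma_\odot)_{ij}\bigr)^{1/2}\qquad\text{and}\qquad\Tr\bigl((MM^T+\Sigma_L)^{1/2}\bigr).
\]
So $d\omega=0$, and Theorem~\ref{thm:additive}(i) applies.
\end{example}

For the last two examples, let the noise have independent entries whose variance depends only on the row and differs between the first two rows.
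Then $\Sigma_L$ is diagonal and $\Sigma_R=bI$ with $b>0$.
Consider matrices $M$ whose only nonzero block is the upper left $2\times2$ block $R_\theta S$, where $R_\theta$ is the rotation by $\theta$ and $S=\mathrm{diag}(s_1,s_2)\succ0$.
For a field whose corresponding block is $R_\theta Z$,
\begin{equation}\label{eqn:pullback}
\ip{R_\theta Z}{dM}=Z_{11}\,ds_1+Z_{22}\,ds_2+(s_1Z_{21}-s_2Z_{12})\,d\theta .
\end{equation}
Given a negative power $D$ of $\Sigma_L$, with upper left block $D_0$, let $\Delta=R_\theta^TD_0R_\theta$ and $T_k=\Delta_{11}s_1^k+\Delta_{22}s_2^k$.
Then $\Delta_{11}'=-\Delta_{22}'=2\Delta_{12}$, and $\Delta_{12}\neq0$ for $0<\theta<\pi/2$.

\begin{example}[Shampoo]
With $D=\Sigma_L^{-1/4}$,
\[
b^{1/4}u(M)=(MM^T+\Sigma_L)^{-1/4}M-\tfrac1{4b}DMM^TM+O(\|M\|^5).
\]
The first term is a gradient with linear part $DM$.
The cubic part of $\omega\wedge d\omega$ is therefore a nonzero multiple of $d\ip{DM}{M}\wedge d\eta$, where $\eta=\ip{DMM^TM}{dM}$.
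On the matrices above $\ip{DM}{M}=T_2$, and \eqref{eqn:pullback} with $Z=\Delta S^3$ gives $\eta=\frac14dT_4+\frac12\Delta_{12}(s_1^4-s_2^4)\,d\theta$.
Hence
\[
dT_2\wedge d\eta=-4\Delta_{12}\,s_1s_2\bigl(\Delta_{11}s_2^2+\Delta_{22}s_1^2\bigr)\,ds_1\wedge ds_2\wedge d\theta\neq0,
\]
and Theorem~\ref{thm:additive}(ii) applies.
\end{example}

\begin{example}[The fused rule]
This update is not analytic at the origin, but $u(M)=\|M\|^2(w(M)+o(1))$ as $M\to0$, where
\[
w(M)=(MM^T)^{1/2}DM/\|M\|^2,\qquad D=\Sigma_L^{-1}.
\]
With $w(0)=0$, the map $w$ satisfies Assumption~\ref{assum:phi}.
Equation~\eqref{eqn:pullback} with $Z=S\Delta S$ gives
\[
\frac{\ip{w}{dM}}{\ip{w}{M}}=\frac13\,d\log T_3-\frac{\Delta_{12}(s_1-s_2)(2s_1^2-s_1s_2+2s_2^2)}{3T_3}\,d\theta .
\]
For $0<\theta<\pi/2$, the last coefficient vanishes exactly when $s_1=s_2$.
It thus depends on $(s_1,s_2)$, and the form is not closed.
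So $w$ is not a gauge rule and has a spiral.

Near the root, Lemma~\ref{lem:spiral} applies to $w$ with $U=u(Y_t)/\|Y_t\|^2$ and step $\alpha_t\|Y_t\|^2$.
For any admissible step sizes, iterates starting in the cone $\|QY\|\leq\delta V(Y)$, however close to $X_*$, therefore leave a fixed neighborhood of it.
Both simplifications of the fused rule in~\cite{JX}, Muon and ASGO, remove this instability.
\end{example}

\section{Conclusion and discussion}
\label{sec:conclusion}

Within the class of Assumption~\ref{assum:phi}, the Robbins--Monro theorem extends to gauge rules and to nothing else.
The quantity they decrease is a gauge of the residual $M(X)$, whereas the aiming condition of~\cite{JX} concerns the distance to~$X_*$.
Under additive noise the second moment may also shape the direction, as long as the update remains integrable.

The class of methods and the split into conceptual and practical stages are taken from~\cite{JX}.
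The other closely related work is as follows.
\begin{itemize}
\item \emph{Sufficiency.}
Updates given by the gradient of a function of $M$ appear in dual space preconditioning~\cite{Maddison} and in the steepest descent view of deep-learning optimizers~\cite{BN}.
A norm of the residual is a classical Lyapunov function in sliding mode control~\cite{Utkin}.
For the related Frank--Wolfe iteration, Hough~\cite{Hough} proved convergence on monotone variational inequalities, and Harks~\cite{Harks} obtained bounds for affine problems on polytopes.
Lemma~\ref{lem:converge} belongs to this line of argument.
Our main contribution is the converse.

\item \emph{Known failures.}
Adam and Muon can miss a minimizer when their smoothing factors are fixed \cite{Reddi,AdamSym,DDJ}, and Muon can fail on nonsmooth convex objectives~\cite{Parshakova}.
For a given smooth minimization problem, taking $\beta_2$ close to $1$ brings Adam near stationarity~\cite{Zhang}.
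Our counterexamples are linear and persist with exact moments.
Qiao et al.~\cite{Qiao} give a divergence criterion for Adam in temporal-difference learning with a frozen preconditioner.
With small steps, a frozen positive definite preconditioner is stable on all our examples, so the mechanism here is different.

\item \emph{Converse theorems.}
Deducing a potential from the absence of cycles is the theme of Ville's axiom in demand theory~\cite{HR}, and converse passivity theorems~\cite{KS} have a similar form.
Those results test against arbitrary closed paths or dynamic environments.
Theorem~\ref{thm:main} tests only against fixed linear maps, which is why Michel's theorem~\cite{Michel} is needed.
The expansion in Lemma~\ref{lem:focus} adapts the classical Poincar\'e--Lyapunov procedure for telling a center from a focus.
\end{itemize}

The results have several limitations.
\begin{itemize}
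\item The counterexamples rely on rotation and may be badly conditioned.
We give no bound on their ratio $L/\mu$, and they do not imply failure on minimization problems.
\item The characterization covers updates determined by the current moments.
It does not cover extragradient steps, or preconditioners that change more slowly than the iterates.
Section~\ref{sec:practical} uses one smoothing factor for both moments.
\item Theorem~\ref{thm:additive} concerns the conceptual method.
Its proof uses analyticity to detect a failure of integrability at the origin, and we do not know whether part~(ii) holds for all smooth updates.
\end{itemize}

\appendix

\section{Proof of the great-circle lemma}
\label{sec:michel}

\begin{proof}[Proof of Lemma~\ref{lem:michel}]
Suppose first that $\eta$ is smooth, so that all circulations vanish.
Let $\vartheta$ be the form $\ip{\eta(Y)}{dY}$ on~$\Sph$.
Since $\eta$ is odd, $\vartheta$ is invariant under the antipodal map.
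If $\Sph$ is a circle, $\vartheta$ is exact by hypothesis.

Otherwise restrict $\vartheta$ to a great two-sphere and write $d\vartheta=f\,dS$, where $dS$ is the area form.
The antipodal map reverses the orientation of a two-sphere, so $f$ is odd.
By Stokes' theorem, its integral over every hemisphere is zero.
We now use Funk's argument; see~\cite{Groemer}.
By the Funk--Hecke formula, integration over hemispheres is a self-adjoint operator that multiplies spherical harmonics of degree $l\geq1$ by
\[
2\pi\int_0^1P_l(s)\,ds=2\pi\,\frac{P_{l-1}(0)-P_{l+1}(0)}{2l+1},
\]
where $P_l$ is the Legendre polynomial.
For odd $l$, the numbers $P_{l-1}(0)$ and $P_{l+1}(0)$ are nonzero with opposite signs.
So $f$ is orthogonal to all odd harmonics, and $f=0$.
Every tangent two-plane of $\Sph$ is tangent to a great two-sphere, hence $d\vartheta=0$.
As $\Sph$ is simply connected, $\vartheta$ is exact.
In both cases $\vartheta=dg$ for a smooth $g$, and replacing $g$ by its even part preserves this identity.

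For measurable $\eta$, define
\[
\eta_k(Y)=\int R^{-1}\eta(RY)\,\pi_k(R)\,dR,
\]
where the $\pi_k$ are smooth probability densities on the rotation group of $\cE$ that concentrate at the identity.
The fields $\eta_k$ are smooth, odd and uniformly bounded, and they converge to $\eta$ in~$L^1$.
Their circulations vanish on every great circle, being averages of those of $\eta$ against a density.
The first part gives even potentials $g_k$, which are uniformly Lipschitz and can be normalized to vanish at a fixed point.
A subsequence converges uniformly to an even Lipschitz function, whose weak gradient is the tangential part of~$\eta$.
\end{proof}

\end{document}
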